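\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,bm}
\usepackage{thmtools,thm-restate}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem*{claim*}{Claim}

\newcommand{\CC}{\mathbb{C}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\V}{\mathcal{V}}
\DeclareMathOperator{\im}{im}

\title{On the Activation Threshold of\\ Deep Polynomial Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how large the activation degree of a deep polynomial network must be for the dimension of its functional variety to equal its number of parameters, counted modulo rescaling. Kileel, Trager and Bruna showed conditionally that such a threshold exists, and the best general bound since then is linear in the widths. This paper determines the threshold \emph{asymptotically}. An elementary necessary condition is that no segment of consecutive layers has more parameters than its outputs have coefficients. If $r_0$ is the first degree that passes this test, we prove that the threshold is $(1+o(1))\,r_0$, for any fixed input dimension and depth and arbitrary hidden widths of at least two. Uniformly over all input dimensions and depths, the threshold is within a logarithmic factor of $r_0$. We also give an explicit criterion that applies in small degrees. The proofs reduce the dimension problem to Hilbert functions of the hidden features.
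\end{abstract}

\section{Introduction}

A basic question about a neural network is how many of its parameters matter. When the activation is an $r$-th power, the question has an algebraic form. The functions computed by an architecture $\bm d=(d_0,\ldots,d_h)$ are Zariski dense in an irreducible variety $\V_{\bm d,r}$, and Kileel, Trager and Bruna~\cite{KTB} proposed its \emph{dimension} as a measure of expressiveness. Each hidden neuron can be rescaled without changing the output, so this dimension is at most
\begin{equation}\label{eq:P}
P(\bm d)=d_h+\sum_{i=1}^h(d_{i-1}-1)d_i .
\end{equation}
Their main theorem~\cite[Theorem 14]{KTB} says that, subject to a conjecture on powers of polynomials, the bound is attained for all sufficiently large $r$.

In this paper, we locate the degree $r_*(\bm d)$ from which equality holds. Equality fails whenever some segment of the network has more parameters than its own ambient space can hold. This gives a lower bound $r_0(\bm d)$ that is read off from binomial coefficients. We prove that, to first order, \emph{there is no other obstruction} (Theorem~\ref{thm:main}):
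\[
r_0\;\le\; r_*\;\le\; r_0+C\,r_0^{\,1-1/N}.
\]
Here $N\le (h-1)(d_0-1)$, and $C$ depends only on $N$. The hidden widths may rise and fall in any pattern. For an architecture of depth $2a$ whose widths grow geometrically to $w$ and then shrink again, the threshold has order $w^{1/a}$, whereas earlier results require degree at least $w$ (Example~\ref{ex:diamond}). We also obtain exact values. For instance, $(2,3,4,\ldots,h+2)$ has threshold $3$ at every depth, whereas earlier results require degree at least $h+1$ (Example~\ref{ex:stairs}).

\subsection{Related work}

The theorem of~\cite{KTB} was made unconditional by Finkel, Rodriguez, Wu and Yahl~\cite{FRWY}, with a threshold quadratic in the largest width. The closest work to ours is that of Usevich, Borsoi, D\'erand and Clausel~\cite{UBDC}. Their \emph{localization theorem} gives $\dim\V_{\bm d,r}=P(\bm d)$ provided the same equality holds for each shallow architecture
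\begin{equation}\label{eq:local}
\big(\min(d_0,\ldots,d_{k-1}),\,d_k,\,d_{k+1}\big),\qquad 1\le k\le h-1.
\end{equation}
They deduce that $r\ge 2\max_{0<k<h}d_k-1$ suffices, and they settle non-increasing widths. Massarenti and Mella~\cite{MM} give another proof of this linear bound, and obtain global identifiability in the same range when there are several outputs. Other recent papers treat critical parameters~\cite{KMSSW} and non-monomial activations~\cite{KMMM}. Obstructions from segments come from the recursive bound of~\cite{KTB}, which Dao and Rodriguez~\cite{DR} use systematically to study filling architectures.

Much more is known about shallow networks, through the theory of secant varieties~\cite{AH,BC,ABGO}. However, even a complete solution of the shallow case would not give our results by localization. The blocks~\eqref{eq:local} compute forms of degree $r$, while layer $k$ of the network computes forms of degree $r^k$. Sums of powers of unrestricted forms of higher degree are studied in~\cite{FOS,DH}. In a network, these forms are confined to a small subspace that moves with the weights.

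Several of our tools have precedents. Induction on the last layer is used in~\cite{KTB,UBDC}, and adding one summand at a time is standard for secant varieties~\cite{Adl,BC}. Differentiating a family in its parameters to lower an order of vanishing is a technique of Ein, K\"uchle and Lazarsfeld~\cite{EKL}. For linear forms, the rank bound we draw from it corresponds to a theorem of D'Angelo and Lebl on multiples of $\|z\|^{2d}$~\cite{DL}. Specializations to roots of unity and to iterated pure powers appear in~\cite{FOS} and~\cite{MM}, respectively. Finally, we use Castelnuovo's method in the form given by Harris~\cite{Harris}.

\paragraph{Main contributions.}
\begin{itemize}
\item We give a condition under which appending a layer raises the dimension by the full amount, even if the earlier layers are redundant (Proposition~\ref{prop:layer}).
\item We prove an explicit criterion for $\dim\V_{\bm d,r}=P(\bm d)$, in which the effect of a narrow layer weakens with distance from that layer (Theorem~\ref{thm:explicit}).
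\item We determine the activation threshold asymptotically for each input dimension and depth, and up to a logarithmic factor uniformly in both (Theorem~\ref{thm:main}).
\end{itemize}

\paragraph{Notation.}
We write $R=\CC[x_1,\ldots,x_{d_0}]$, and $R_e$ for its forms of degree $e$. For subspaces $U,V\subset R$, the span of all products is $UV$. For finite-dimensional $U$, the $s$-fold product is $U^s$, with $U^0=\CC$. In contrast, $R^m$ denotes $m$-tuples of polynomials. A subscript $L$ denotes extension of scalars to a field $L$. ``Generic'' means in a non-empty Zariski-open set. All proofs are in Appendix~\ref{app}.

\section{Basic setup}

Throughout, $r\ge2$, and $\bm d=(d_0,\ldots,d_h)$ satisfies $h\ge 2$, $d_0,\ldots,d_{h-1}\ge2$ and $d_h\ge1$. Weights $W_i\in\CC^{d_i\times d_{i-1}}$ define the network
\[
x\mapsto W_h\rho_rW_{h-1}\cdots\rho_rW_1x,
\]
where $\rho_r$ is the entrywise $r$-th power. The \emph{functional variety} $\V_{\bm d,r}$ is the Zariski closure of the set of these maps. Its dimension is the generic rank of the Jacobian of the parameterization, which is also the maximal rank~\cite[Lemma 11]{KTB}. In particular, real and complex weights give the same dimension.

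We call the entries of $\rho_rW_i\cdots\rho_rW_1x$ the \emph{features} of layer $i$, and write $U_i\subset R_{r^i}$ for their span. The features of layer $0$ are the input variables.

\begin{definition}
The architecture $\bm d$ is \emph{non-defective} in degree $r$ if $\dim\V_{\bm d,r}=P(\bm d)$. Its \emph{activation threshold} $r_*(\bm d)$ is the least integer $r_*\ge2$ such that $\bm d$ is non-defective in every degree $r\ge r_*$.
\end{definition}

This is the notion of non-defectivity in~\cite{UBDC}. The threshold of~\cite{FRWY} also accepts varieties that fill their ambient space, so our upper bounds apply to it as well.

\subsection{Examples}

\begin{example}
Let $\bm d=(3,2,q,1)$, so that $P(\bm d)=2q+4$. The output has $\binom{r^2+2}{2}$ coefficients, which is enough once $r$ has order $q^{1/4}$. However, the segment $(2,q,1)$ uses $2q$ parameters to produce a binary form of degree $r$. Thus $\bm d$ is defective for all $r<2q-1$.
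\end{example}

\begin{example}\label{ex:AH}
Let $\bm d=(3,5,1)$. For $r=4$ there are $15$ parameters and $15$ coefficients. This case is one of the exceptions in the Alexander--Hirschowitz theorem~\cite{AH}, which gives $r_*(\bm d)=5$. So counting does not always predict the threshold exactly.
\end{example}

\subsection{Objectives}

Our goal is to compare $r_*$ with the prediction obtained by counting on all segments. For $0\le j<k\le h-1$, set $P_{j,k}=P(d_j,\ldots,d_{k+1})$.

\begin{definition}
The \emph{counting threshold} $r_0(\bm d)$ is the least integer $r\ge2$ such that
\begin{equation}\label{eq:count}
P_{j,k}\le d_{k+1}\binom{r^{k-j}+d_j-1}{d_j-1}\qquad\text{for all }0\le j<k\le h-1.
\end{equation}
\end{definition}

\begin{restatable}[Counting obstruction]{proposition}{necessary}\label{prop:nec}
If $\bm d$ is non-defective in degree $r$, then $r\ge r_0(\bm d)$.
\end{restatable}

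\subsection{Connection to identifiability}

Non-defectivity is equivalent to \emph{finite identifiability}: a generic function of the network determines its weights up to finitely many choices, modulo rescaling of neurons~\cite[Proposition 10]{UBDC}. Our results therefore also locate the degree at which the weights become finitely identifiable.

\section{Architecture dimensions}

This section reduces the dimension problem to Hilbert functions of features (Sections~\ref{sec:mult} and~\ref{sec:layer}), and then estimates those functions (Section~\ref{sec:hilb}).

\subsection{Multiples of a generic power}\label{sec:mult}

Let $U\subset R_e$, with $e\ge1$, be spanned by forms $u_1,\ldots,u_p$ without a common factor. Let $\eta_U(s)$ be the dimension of the image of $U^s$ in $R/(\ell)$ for generic $\ell\in U$. By semicontinuity of rank, this is the maximum over all nonzero $\ell\in U$. We set
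\[
\gamma_U(t)=\sum_{s=0}^t\eta_U(s),\qquad \gamma_U(t)=0\ \text{ for }t<0.
\]
To work with a generic element, we pass to the field $L=\CC(\lambda_1,\ldots,\lambda_p)$ and the \emph{universal form} $\ell=\sum_\nu\lambda_\nu u_\nu$. It is linear in $\lambda$ with coprime coefficients, so it is irreducible in $R_L$ by Gauss's lemma. Thus $R_L/(\ell)$ is a domain, and $\eta_U$ is non-decreasing. For a finite-dimensional $\CC$-subspace $S\subset R^m$, define
\[
G_i(S)=\{\,\bar f : f\in R_L^m,\ \ell^if\in S_L\,\}\subset (R_L/(\ell))^m ,
\]
where the bar denotes reduction modulo $\ell$. Filtering by powers of $\ell$ gives
\begin{equation}\label{eq:filter}
\dim_L\big(S_L\cap\ell^cR_L^m\big)=\sum_{i\ge c}\dim_LG_i(S).
\end{equation}
The next lemma shows that a fixed space must be large if it contains a nonzero multiple of a high power of $\ell$.

\begin{restatable}[Differentiation]{lemma}{diff}\label{lem:diff}
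For $i\ge1$ we have $U\cdot G_i(S)\subset G_{i-1}(S)$. Consequently $\dim_L G_i(S)$ is non-increasing in $i$, and
$\gamma_U(t)\le\dim U^t\le(t+1)\,\eta_U(t)$ for all $t\ge0$.
\end{restatable}

The following consequence lets us discard all parameters that precede a narrow layer, however many there are.

\begin{restatable}{lemma}{early}\label{lem:early}
Let $M=b_1R_{e'}+\cdots+b_cR_{e'}$, where $b_1,\ldots,b_c\in R^m$ and $ce'<e$. Then $M_L\cap\ell^cR_L^m=0$.
\end{restatable}

\subsection{Adding a layer}\label{sec:layer}

For suitable weights, $U_i$ contains $x_1^{r^i}$ and $x_2^{r^i}$. Hence it has no common factor for generic weights. We write $\gamma_k(t)$ for the value of $\gamma_{U_{k-1}}(t)$ at generic weights. Special weights give lower bounds for it, again by semicontinuity. We also set
\[
Q_{j,k}=P_{j,k}-(d_{k-1}+d_{k+1}-1),\qquad c_0=0,\qquad c_j=d_j\ \text{ for } j\ge1.
\]
Thus $Q_{j,k}$ counts the parameters of the segment $(d_j,\ldots,d_{k+1})$ after one neuron is deleted from layer $k$.

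\begin{restatable}[Exact recursion]{proposition}{layer}\label{prop:layer}
Let $1\le k\le h-1$. If $Q_{j,k}<d_{k+1}\,\gamma_k(r-1-c_j)$ for some $0\le j<k$, then
\[
\dim\V_{(d_0,\ldots,d_{k+1}),r}=\dim\V_{(d_0,\ldots,d_k),r}+d_k(d_{k+1}-1).
\]
If the hypothesis holds for every $k$, then $\bm d$ is non-defective in degree $r$.
\end{restatable}

For a shallow network, $\gamma_1(t)=\binom{t+d_0-1}{d_0-1}$. So $r_0\le r_*\le r_0+1$ whenever $h=2$, for any number of outputs. Example~\ref{ex:AH} attains the upper bound.

\subsection{Deep networks and Hilbert functions}\label{sec:hilb}

The features of layer $k$ are forms of degree $r^{k-j}$ in the features of layer $j$. For fixed $d_j$, such forms span a space whose dimension has order at most $r^{(k-j)(d_j-1)}$. This suggests that the relevant invariant is
\begin{equation}\label{eq:N}
N_k=\min_{0\le j<k}\,(k-j)(d_j-1).
\end{equation}
Three lemmas confirm this. The first says that the features of a narrow layer behave like independent variables up to high degree, even after passing to a hyperplane section.

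\begin{restatable}[Independent features]{lemma}{free}\label{lem:free}
Let $0\le j\le h-1$ and $g,n\ge1$ satisfy $(g+j-i)(d_i-1)\ge gn$ for $0\le i\le j$. Then there are weights for which layer $j$ has features $y=(y_0,\ldots,y_n)$, with $y_0=x_1^{r^j}$ and $y_1=x_2^{r^j}$, such that the following holds for all but finitely many $\mu\in\CC$. If $F\in\CC[Y_0,\ldots,Y_n]$ is a form of degree less than $r^g$ and $y_1-\mu y_0$ divides $F(y)$, then $Y_1-\mu Y_0$ divides $F$.
\end{restatable}

The second tracks a Hilbert function through one activation, at the cost of a factor in the degree.

\begin{restatable}[Growth]{lemma}{growth}\label{lem:growth}
Let $U\subset R_e$ be as in Section~\ref{sec:mult}, with $\dim U\le m+1$. Let $V$ be spanned by the $r$-th powers of $m+1$ generic elements of $U$. Then for each $t\ge1$,
\[
\dim V^{(m+3)t}\ge\min\left\{\binom{t+m}{m},\ \dim U^{rt}\right\}.
\]
\end{restatable}

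The third turns an estimate that is correct up to a constant into one that is asymptotically exact.

\begin{restatable}[Saturation]{lemma}{saturation}\label{lem:sat}
Let $V\subset\CC[Y_0,\ldots,Y_n]_e$, with $n\ge1$ and $e\ge2$, have no base point and map $\PP^n$ birationally onto its image. Suppose $\dim V^T\ge\delta(eT)^n$ for some $T\ge1$ and $\delta>0$, and put $s_0=\lceil2^{n+1}/\delta\rceil\,T$. Then $\gamma_V(t)\ge\binom{e(t-s_0)+n}{n}$ for all $t\ge s_0$.
\end{restatable}

Together they give an explicit bound and an asymptotic one.

\begin{restatable}[Hilbert functions of features]{proposition}{hilbert}\label{prop:hilb}
Let $1\le k\le h-1$.
\begin{enumerate}
\item[(i)] We have $\gamma_k(t)\ge\binom{t+N_k}{N_k}$ for $0\le t<r$.
\item[(ii)] Let $j$ be the largest index attaining the minimum in~\eqref{eq:N}. There is an integer $0\le s_0\le C_1r^{1-1/N_k}$, with $C_1$ depending only on $N_k$, such that
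\[
\gamma_k(t)\ge\binom{r^{k-j-1}(t-s_0)+d_j-1}{d_j-1}\qquad\text{for } s_0\le t<r.
\]
\end{enumerate}
\end{restatable}

\section{General results}

We begin with a criterion that has no unspecified constants. In it, layer $k$ behaves like a shallow network with $N_k+1$ inputs, compared with $\min(d_0,\ldots,d_{k-1})$ inputs in~\eqref{eq:local}.

\begin{restatable}[Explicit criterion]{theorem}{explicit}\label{thm:explicit}
Suppose that for every $1\le k\le h-1$ there is $0\le j<k$ with $c_j<r$ and
\[
Q_{j,k}<d_{k+1}\binom{r-1-c_j+N_k}{N_k}.
\]
Then $r_*(\bm d)\le r$.
\end{restatable}

Our main result matches the obstruction of Proposition~\ref{prop:nec}.

\begin{restatable}[Activation threshold]{theorem}{mainthm}\label{thm:main}
Write $r_0=r_0(\bm d)$ and $N=\max_kN_k$, so that $N\le(h-1)(d_0-1)$. Then $\dim\V_{\bm d,r}<P(\bm d)$ for $2\le r<r_0$. On the other hand, $\dim\V_{\bm d,r}=P(\bm d)$ under either of the following conditions:
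\begin{enumerate}
\item[(a)] $r\ge r_0+C\,r_0^{\,1-1/N}$, where $C$ is a constant depending only on $N$;
\item[(b)] $r\ge(r_0+1)\lceil\log_2P(\bm d)\rceil+2$.
\end{enumerate}
In particular, for fixed $d_0$ and $h$, we have $r_*(\bm d)/r_0(\bm d)\to1$ as the largest hidden width tends to infinity, uniformly in the other widths.
\end{restatable}

Two examples compare these results with the best that localization could give.

\begin{example}\label{ex:diamond}
Fix $a\ge2$, take $\bm d=(2,q,q^2,\ldots,q^a,\ldots,q^2,q,1)$, and let $q\to\infty$. For $k<a$ we have $P_{0,k}/d_{k+1}\sim q^k$, and for $k\ge a$ we have $P_{0,k}/d_{k+1}\sim2q^k$. In~\eqref{eq:count} these are compared with $r^k+1$. The conditions with $j\ge1$ hold once $r\ge q$ and $q$ is large, since their right sides are then exponential in $q$. Theorem~\ref{thm:main} gives
\[
r_*(\bm d)\sim2^{1/a}q .
\]
Localization needs the block $(2,q^a,q^{a-1})$ to be non-defective, which forces $r\ge q^a$.
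\end{example}

\begin{example}\label{ex:stairs}
Let $\bm d=(2,3,4,\ldots,h+2)$. Then $N_k=k$, and
\[
Q_{0,k}=\frac{(k+1)(k+2)(2k+9)}{6}-k<(k+3)\binom{k+2}{2}.
\]
So Theorem~\ref{thm:explicit} applies with $r=3$. For $r=2$, the segment $(2,3,4)$ has $15$ parameters and $12$ coefficients. Hence $r_*(\bm d)=3$ for every $h\ge2$. Localization needs the block $(2,h+1,h+2)$ to be non-defective, which forces $r\ge h+1$.
\end{example}

\section{Conclusion}

We have shown that the activation threshold of a deep polynomial network is given, to first order, by counting parameters on its segments. A layer of width $d$ limits the features $g$ layers later to a space of dimension about $r^{g(d-1)}$, and generic weights nearly attain the strictest of these limits.

Some questions remain open. We do not know whether $r_*-r_0$ is bounded by an absolute constant, as it is for shallow networks. Our results give finite identifiability, and we do not prove uniqueness of the weights in the same range. Finally, the method gives up at least one unit of degree, so it says little about $r=2$. For quadratic networks with non-increasing widths, the results of~\cite{UBDC} remain stronger.

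\appendix
\section{Technical proofs}\label{app}

\necessary*
\begin{proof}
The recursive bound~\cite[Proposition 17]{KTB} states that, for $0<i<h$,
\[
\dim\V_{\bm d,r}\le\dim\V_{(d_0,\ldots,d_i),r}+\dim\V_{(d_i,\ldots,d_h),r}-d_i.
\]
We also have $P(\bm d)=P(d_0,\ldots,d_i)+P(d_i,\ldots,d_h)-d_i$. Each dimension is at most the corresponding parameter count. So if $\bm d$ is non-defective, both pieces are too. Cutting at most twice shows that the variety of the segment $(d_j,\ldots,d_{k+1})$ has dimension $P_{j,k}$. Comparing with its ambient dimension gives~\eqref{eq:count}.
\end{proof}

\diff*
\begin{proof}
Since $S$ is defined over $\CC$, the derivations $\partial/\partial\lambda_\nu$ preserve $S_L$. If $\ell^if\in S_L$, then
\[
\frac{\partial}{\partial\lambda_\nu}(\ell^if)=\ell^{i-1}\Big(i\,u_\nu f+\ell\,\frac{\partial f}{\partial\lambda_\nu}\Big)\in S_L,
\]
so $u_\nu\bar f\in G_{i-1}(S)$. Multiplication by a nonzero $u_\nu$ is injective on $R_L/(\ell)$, which gives the monotonicity.

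Now take $S=U^t$. Then $G_i(S)=0$ for $i>t$ by degree, and $\dim_LG_0(S)=\eta_U(t)$. With~\eqref{eq:filter}, this gives the upper bound. Since $1\in G_t(S)$, the space $G_{t-s}(S)$ contains the image of $U^s$ for $0\le s\le t$. This gives the lower bound.
\end{proof}

\early*
\begin{proof}
Suppose the intersection has a nonzero element. Projecting to a suitable coordinate, we may assume $m=1$. Restrict all polynomials to a generic two-dimensional subspace of $\CC^{d_0}$. The element stays nonzero. The $u_\nu$ still have no common factor, because their common zero set has codimension at least two. So we may assume that $R$ has two variables.

Write the element as $\ell^if$, with $i\ge c$ and $\bar f\ne0$, and let $S=MR_{e-1}$. Then $\dim S\le c(e+e')<(c+1)e$. On the other hand, forms of degree $e-1$ inject into $R_L/(\ell)$, and $G_i(S)\supset\bar fR_{e-1}$. Hence $\dim_LG_i(S)\ge e$. Lemma~\ref{lem:diff} and~\eqref{eq:filter} give $\dim S\ge(i+1)e$, a contradiction.
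\end{proof}

\layer*
\begin{proof}
Put $d=d_k$, $m=d_{k+1}$ and $e=r^{k-1}$. The hypothesis forces $c_j<r$. Fix generic $W_1,\ldots,W_{k-1}$ and let $U=U_{k-1}$. The network $(d_0,\ldots,d_{k+1})$ computes
\[
w_1\ell_1^r+\cdots+w_d\ell_d^r,
\]
where $\ell_b\in U$ is given by row $b$ of $W_k$, and $w_b\in\CC^m$ is column $b$ of $W_{k+1}$. Since $Q_{j,k}\ge(d-1)m$, the hypothesis and Lemma~\ref{lem:diff} give $d\le\gamma_U(r)\le\dim U^r$. The $r$-th powers of elements of $U$ span $U^r$. Thus $\ell_1^r,\ldots,\ell_d^r$ are linearly independent for generic $W_k$.

Let $T$ be the space of first-order variations of $(W_1,\ldots,W_k)$. For $\xi\in T$, let $\xi_b\in R_e$ be the induced variation of $\ell_b$. For $0\le a\le d$, define
\[
D_a(\xi,\dot w)=r\sum_{b\le a}w_b\ell_b^{r-1}\xi_b+\sum_{b=1}^d\dot w_b\ell_b^r,
\qquad
K_a=\{\xi\in T:\xi_b\in\CC\ell_b\text{ for all }b\le a\}.
\]
The map $D_a:T\oplus\CC^{m\times d}\to R^m$ is the differential of the network at a point where $w_{a+1}=\cdots=w_d=0$. By independence of the powers, $\ker D_a$ projects injectively to $T$. The image of this projection contains $K_a$. We show by induction on $a$ that, for generic $W_k$ and $w_1,\ldots,w_a$,
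\begin{equation}\label{eq:kernel}
\dim\ker D_a=\dim K_a,
\end{equation}
so that the image equals $K_a$. The case $a=0$ is clear.

For $a\ge1$, fix the rows of $W_k$ other than row $a$, as well as $w_1,\ldots,w_{a-1}$, and set
\[
S=\Big\{\sum_{b<a}w_b\ell_b^{r-1}\xi_b:\xi\in T\Big\}+\sum_{b\ne a}\CC^m\ell_b^r .
\]
This space does not depend on row $a$ or on $w_a$, and $\im D_{a-1}=S+\CC^m\ell_a^r$.

\begin{claim*}
For generic $(\ell,w)\in U\times\CC^m$, the space $\{f\in R_e:w\ell^{r-1}f\in S+\CC^m\ell^r\}$ equals $\CC\ell$.
\end{claim*}

\begin{proof}[Proof of claim]
This space contains $\ell$. Its dimension is determined by ranks of matrices whose entries are polynomials in $(\ell,w)$. Suppose the generic dimension is at least two. Choose a basis $w^{(1)},\ldots,w^{(m)}$ of $\CC^m$ consisting of generic vectors, and let $\ell$ be the universal form. Ranks over $L$ are generic ranks. So for each $\nu$ there are $f_\nu\in(R_e)_L\setminus L\ell$ and $z_\nu\in L^m$ with
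\[
\ell^{r-1}\big(w^{(\nu)}f_\nu+z_\nu\ell\big)\in S_L.
\]
Thus $w^{(\nu)}\bar f_\nu\in G_{r-1}(S)$, with $\bar f_\nu\ne0$. By Lemma~\ref{lem:diff}, $G_{r-1-s}(S)$ contains $w^{(\nu)}\bar f_\nu U^s$ for all $\nu$ and $0\le s\le r-1$. The $w^{(\nu)}$ are independent and $R_L/(\ell)$ is a domain, so $\dim_LG_{r-1-s}(S)\ge m\,\eta_U(s)$. By~\eqref{eq:filter},
\begin{equation}\label{eq:big}
\dim_L\big(S_L\cap\ell^{c_j}R_L^m\big)\ge m\,\gamma_U(r-1-c_j)>Q_{j,k}.
\end{equation}

Now $S$ is the image of the differential, at some point, of the network with neuron $a$ deleted from layer $k$. Write $S=S'+M$, where $S'$ comes from varying $W_{j+1},\ldots,W_{k+1}$ and $M$ comes from varying $W_1,\ldots,W_j$. The space $S'$ is obtained from the image of a differential of $(d_j,\ldots,d_{k-1},d-1,m)$ by substituting the features of layer $j$. Hence $\dim S'\le Q_{j,k}$.

If $j=0$, then $M=0$. If $j\ge1$, the chain rule gives $M\subset\sum_{i=1}^{d_j}b_iR_{r^{j-1}}$. Here $b_i\in R^m$ is the derivative of the output with respect to the $i$-th pre-activation of layer $j$. Since $d_jr^{j-1}<r^j\le e$, Lemma~\ref{lem:early} applies. In both cases $M_L\cap\ell^{c_j}R_L^m=0$. So the space in~\eqref{eq:big} injects into $S_L/M_L$, which has dimension at most $Q_{j,k}$. This is a contradiction.
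\end{proof}

Take row $a$ and $w$ generic, and put $w_a=\varepsilon w$. Then $D_a=D_{a-1}+\varepsilon\Theta$, where $\Theta(\xi,\dot w)=rw\ell_a^{r-1}\xi_a$. For $\varepsilon\ne0$, the map $\Theta$ sends $\ker D_a$ into $\im D_{a-1}$. Taking a limit of these kernels in the Grassmannian as $\varepsilon\to0$, we find for generic $\varepsilon$ that
\[
\dim\ker D_a\le\dim\{v\in\ker D_{a-1}:\Theta v\in\im D_{a-1}\}.
\]
Let $v=(\xi,\dot w)$ lie in the space on the right. Then $\xi\in K_{a-1}$ by induction, and $\xi_a\in\CC\ell_a$ by the claim. So this space injects into $K_a$, which proves~\eqref{eq:kernel}.

The map $\xi\mapsto(\xi_1,\ldots,\xi_d)$ is the differential of the network $(d_0,\ldots,d_k)$. Rescaling the rows of $W_k$ shows that its image contains $\bigoplus_b\CC\ell_b$. Therefore $\dim K_d=\dim T-\dim\V_{(d_0,\ldots,d_k),r}+d$, and
\[
\operatorname{rank}D_d=\dim T+md-\dim K_d=\dim\V_{(d_0,\ldots,d_k),r}+d(m-1).
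\]
This is the stated recursion. The count $P$ obeys the same recursion, and $\dim\V_{(d_0,d_1),r}=d_0d_1=P(d_0,d_1)$. The last assertion follows.
\end{proof}

\paragraph{Primitive elements.}
We use the following observation twice. Let $K=K_0(t_1,\ldots,t_c)$ be a finite extension of a field $K_0\supset\CC$. Then, for generic $\alpha\in\CC^{c+1}$,
\begin{equation}\label{eq:prim}
K=K_0\big((\alpha_0+\alpha_1t_1+\cdots+\alpha_ct_c)^r\big).
\end{equation}
Indeed, distinct $K_0$-embeddings $\sigma,\sigma'$ of $K$ into an algebraic closure send $t=(1,t_1,\ldots,t_c)$ to non-proportional vectors. For each $r$-th root of unity $\zeta$, the equation $\alpha\cdot(\sigma t-\zeta\sigma't)=0$ therefore defines a proper subspace of $\CC^{c+1}$. Outside these finitely many subspaces, the element in~\eqref{eq:prim} separates the embeddings.

\free*
\begin{proof}
Put $N=gn$. To layer $i$ we attach the integers $\tau=g+j-i$, $a$ and $\pi$, where
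\[
N=a\tau+\pi,\qquad0\le\pi<\tau.
\]
By hypothesis, layer $i$ has at least $a+1$ neurons, and at least $a+2$ if $\pi>0$. For each layer $i\le j$ with $\tau\le N$, we construct the following data.
\begin{itemize}
\item A map $\phi=(u_0,\ldots,u_a,p):\CC^{d_0}\to\CC^{a+2}$ whose entries are features of layer $i$, except that $p=0$ if $\pi=0$. It has $u_0=x_1^{r^i}$ and $u_1=x_2^{r^i}$. We use the same letters for the coordinates on $\CC^{a+2}$.
\item An irreducible form $f(u,p)$ of degree $r^\pi$, in which $p^{r^\pi}$ has coefficient $1$, with $f=p$ if $\pi=0$. Let $Z\subset\CC^{a+2}$ be its zero set.
\end{itemize}
With $H_\mu=\{u_1=\mu u_0\}$, we require the following property.
\begin{quote}
$(\ast)$ For all but finitely many $\mu$, every form of degree less than $r^\tau$ that vanishes on $\im\phi\cap H_\mu$ also vanishes on $Z\cap H_\mu$.
\end{quote}
At layer $j$ we have $\tau=g$, $a=n$ and $\pi=0$, so $(\ast)$ implies the lemma.

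\emph{The first layer of the construction.} If $g+j\le N$, we start at layer $0$ and take distinct input variables as features. When $\pi>0$ we set $f=p^{r^\pi}-u_0^{r^\pi-1}u_1$. If $g+j>N$, we start at the layer $i$ with $\tau=N$. There $a=1$ and $\pi=0$, and we take $\phi=(x_1^{r^i},x_2^{r^i},0)$. In both cases $Z\subset\im\phi$, so $(\ast)$ holds.

\emph{Constructing the next layer.} Suppose the data are given at a layer $i<j$, so that $\tau\ge2$. Write
\[
a+\pi=b(\tau-1)+\pi',\qquad0\le\pi'<\tau-1.
\]
Then $N=(a+b)(\tau-1)+\pi'$, so the integers attached to layer $i+1$ are $\tau-1$, $a+b$ and $\pi'$. Put $t_\nu=u_\nu/u_0$. Inside the function field of the projective hypersurface $f=0$, consider the chain of fields
\[
K_0=\CC(t_1^r,\ldots,t_a^r),\qquad K_c=K_0(t_1,\ldots,t_c)\quad(c\le a),\qquad K_{a+\pi}=K_a(p/u_0).
\]
Each $K_c$ so defined has degree $r^c$ over $K_0$. Let $c(\nu)=\pi'+\nu(\tau-1)$ for $0\le\nu\le b$. Then $c(b)=a+\pi$. For $\nu<b$ we have $c(\nu)\le a$, because $\pi\le\tau-1$. So every $K_{c(\nu)}$ belongs to the chain.

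By~\eqref{eq:prim}, there are $r$-th powers $v_0,\ldots,v_b$ of linear forms in $(u,p)$ such that $K_{c(\nu)}=K_0(v_\nu/u_0^r)$. If $\pi'=0$, we take $v_0=0$. Define
\[
\psi=(u_0^r,\ldots,u_a^r,\,v_1,\ldots,v_b,\,v_0),\qquad\phi'=\psi\circ\phi.
\]
Layer $i+1$ is wide enough to realize $\phi'$, with $v_0$ in the role of $p$. On $Z$, the function $v_0$ is homogeneous and integral over $\CC[u_0^r,\ldots,u_a^r]$. This ring is integrally closed, so the minimal polynomial of $v_0$ has coefficients in it. Hence the minimal polynomial is an irreducible form $f'$ of degree $r^{\pi'}$ in $u_0^r,\ldots,u_a^r,v_0$, monic of that degree in $v_0$. We regard $f'$ as a form on the target of $\psi$, and call its zero set $Z'$.

\emph{Checking $(\ast)$.} Let $F$ be a form of degree less than $r^{\tau-1}$ that vanishes on $\im\phi'\cap H_\mu$. Then $F\circ\psi$ has degree less than $r^\tau$, and it vanishes on $\im\phi\cap H_\beta$ whenever $\beta^r=\mu$. After excluding finitely many $\mu$, property $(\ast)$ at layer $i$ applies to all these $\beta$. Thus $F$ vanishes on $\psi(Z)\cap H_\mu$.

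Work in the chart $u_0=1$, and consider the fibers of $(u_1^r,\ldots,u_a^r)$ on $Z$. The degrees in the tower $K_0\subset K_{c(0)}\subset\cdots\subset K_{c(b)}$ show that each fiber over some dense open set $\Omega\subset\CC^a$ has the following structure. The function $v_0$ takes $r^{\pi'}$ values. For each value taken by $(v_0,\ldots,v_{\nu-1})$, the function $v_\nu$ takes $r^{\tau-1}$ values. We also exclude the finitely many $\mu$ for which $\Omega_\mu=\{q\in\Omega:q_1=\mu\}$ is empty.

Fix $q\in\Omega_\mu$ and one of the corresponding values of $v_0$. Then $F(1,q,\,\cdot\,,v_0)$ is a polynomial in $b$ variables of degree less than $r^{\tau-1}$. It vanishes on a set in which each successive coordinate takes $r^{\tau-1}$ values. Treating one variable at a time, starting from the last, we see that it is zero. So $F(1,q,v_1,\ldots,v_b,\,\cdot\,)$ vanishes at all $r^{\pi'}$ distinct roots of $f'(1,q,\,\cdot\,)$, for arbitrary $v_1,\ldots,v_b$. Since $\Omega_\mu$ is dense in $\{q_1=\mu\}$, the remainder of $F|_{H_\mu}$ on division by the monic polynomial $f'|_{H_\mu}$ is zero. Therefore $F$ vanishes on $Z'\cap H_\mu$.
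\end{proof}

\growth*
\begin{proof}
If $m+1$ generic powers satisfy no polynomial relation of degree $t$, then $\dim V^{(m+3)t}\ge\dim V^t=\binom{t+m}{m}$. So assume that they satisfy one. Fix generic $\ell_0,\ldots,\ell_{m-1}\in U$, let $A$ be the span of their $r$-th powers, and let $\ell$ be the universal form. It suffices to bound the dimension of $(A_L+L\ell^r)^{(m+3)t}$ over $L$.

We first find a nonzero multiple of $\ell^r$ in $A_L^t$. Let $q$ be the least integer such that $q+1$ generic powers satisfy a relation of degree $t$, so $1\le q\le m$. Over $L$ there is a nontrivial relation
\[
\sum_{c=0}^tF_c(\ell_0^r,\ldots,\ell_{q-1}^r)\,\ell^{rc}=0,\qquad\deg F_c=t-c.
\]
Take the least $c$ with $F_c\ne0$. Then $F_c(\ell_0^r,\ldots,\ell_{q-1}^r)$ is divisible by $\ell^r$, and it is nonzero by minimality of $q$. Multiplying by $\ell_0^{rc}$ gives the required element. Its $(m+1)$-st power lies in $A_L^{(m+1)t}$ and has the form $\ell^if$, with $i\ge(m+1)r$ and $\bar f\ne0$.

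Let $S=A^{(m+2)t}$. Then $G_i(S)\supset\bar fA^t$, so Lemma~\ref{lem:diff} gives $G_r(S)\supset\bar fA^tU^{i-r}$. Since $\dim U\le m+1$, the forms $\ell_0,\ldots,\ell_{m-1}$ span $U_L$ modulo $\ell$. Every monomial of degree at least $rt+mr$ in these $m$ forms is divisible by a product of $t$ of their $r$-th powers. Hence $A^tU^{i-r}$ and $U^{rt+i-r}$ have the same $L$-span modulo $\ell$, and
\[
\dim_LG_r(S)\ge\eta_U(rt+i-r)\ge\eta_U(rt).
\]
The same bound holds for $G_0(S),\ldots,G_{r-1}(S)$. So a complement $E$ of $S_L\cap\ell^rR_L$ in $S_L$ has dimension at least $r\,\eta_U(rt)$. The sum
\[
\sum_{c=0}^t\ell^{rc}\ell_0^{r(t-c)}E\ \subset\ (A_L+L\ell^r)^{(m+3)t}
\]
is direct, because nonzero elements of the $c$-th summand have $\ell$-adic order in $[rc,rc+r)$. Its dimension is therefore at least $(t+1)r\,\eta_U(rt)$. By Lemma~\ref{lem:diff}, this is at least $\dim U^{rt}$.
\end{proof}

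\saturation*
\begin{proof}
Write $\tilde R=\CC[Y_0,\ldots,Y_n]$ and choose generic $v_0,\ldots,v_n\in V$. They have no common zero in $\PP^n$. So they form a regular sequence, and $\tilde R$ is a free graded module over $B=\CC[v_0,\ldots,v_n]$. The set $\Gamma=\{v_1=\cdots=v_n=0\}\subset\PP^n$ consists of $e^n$ reduced points. Let $H(s)$ be the dimension of the restriction of $V^s$ to $\Gamma$.

By birationality and Bertini's theorem, $V$ maps $\Gamma$ bijectively onto a general hyperplane section of an integral projective curve of degree $e^n$. The function $H$ is the Hilbert function of this section. In characteristic zero, the points of such a section are in uniform position, and their Hilbert function satisfies Castelnuovo's inequality~\cite[Chapter 3]{Harris}:
\begin{equation}\label{eq:cast}
H(s+s')\ge\min\{e^n,\ H(s)+H(s')-1\}.
\end{equation}

We next bound $H(T)$ from below. Let $\kappa$ be the rank of the $B$-submodule of $\tilde R$ generated by $V^T$. In a homogeneous $B$-basis of $\tilde R$, projection onto some $\kappa$ coordinates is injective on this submodule. On $V^T$, each coordinate is zero or is a form in $v_0,\ldots,v_n$ of a fixed degree at most $T$. Hence
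\[
\dim V^T\le\kappa\binom{T+n}{n}\le\kappa(2T)^n.
\]
Choose $\kappa$ elements of $V^T$ that are independent over $B$. For generic $\alpha\in\CC^{n+1}$, they remain linearly independent in $\tilde R/(v_0-\alpha_0,\ldots,v_n-\alpha_n)$, and this ring is reduced. Its points lie over the projective zero set of the $n$ generic forms $\alpha_0v_\nu-\alpha_\nu v_0\in V$. It follows that $H(T)\ge\kappa\ge\delta e^n/2^n$. Also $H(T)\ge2$, since the section has at least two points. So $H(T)-1\ge\delta e^n/2^{n+1}$. Iterating~\eqref{eq:cast} gives $H(s)=e^n$ for all $s\ge s_0$.

Finally, let $H_i(s)$ be the dimension of the image of $V^s$ in $\tilde R/(v_1,\ldots,v_i)$. Then $H_1=\eta_V$ and $H_n=H$. For $i<n$, the form $v_{i+1}$ is a nonzerodivisor on this ring, so $H_i(s)\ge H_i(s-1)+H_{i+1}(s)$. Thus $\gamma_V$ is at least the $n$-fold partial sum of $H$, and
\[
\gamma_V(t)\ge e^n\binom{t-s_0+n}{n}=\prod_{\nu=1}^n\frac{e(t-s_0)+e\nu}{\nu}\ge\binom{e(t-s_0)+n}{n}.\qedhere
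\]
\end{proof}

\hilbert*
\begin{proof}
Write $N=N_k$.

(i) Apply Lemma~\ref{lem:free} to layer $k-1$, with $g=1$ and $n=N$. Take $s<r$ and generic $\mu$. Substitution embeds the degree $s$ part of $\CC[Y_0,\ldots,Y_N]/(Y_1-\mu Y_0)$ into the image of $U_{k-1}^s$ in $R/(y_1-\mu y_0)$. So $\eta_{U_{k-1}}(s)\ge\binom{s+N-1}{N-1}$ at these weights, and hence at generic weights. Summing over $s\le t$ gives the bound.

(ii) Put $g=k-j$, $n=d_j-1$ and $e=r^{g-1}$, so that $N=gn$. If $g=1$, the statement is (i), with $s_0=0$. Assume $g\ge2$.

\emph{Removing the layers before $j$.} Let $\tilde R=\CC[Y_0,\ldots,Y_n]$. Let $\tilde U\subset\tilde R_e$ be the span of the features of layer $k-1$ when the features $y$ of layer $j$ are replaced by the variables $Y$. For $\tilde\ell\in\tilde U$ with $\tilde\ell(y)\ne0$, and for $s<r$, consider the substitution map
\begin{equation}\label{eq:subst}
\big(\tilde R/(\tilde\ell)\big)_{se}\longrightarrow R/(\tilde\ell(y)).
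\end{equation}
The relevant graded pieces of the source and target have constant dimension. So injectivity is an open condition on the weights and on the coefficients that express $\tilde\ell$ in the features.

To see that this condition can be met, take $W_1,\ldots,W_j$ from Lemma~\ref{lem:free}. Choose the later weights so that $Y_0^e,Y_1^e\in\tilde U$, and let $\tilde\ell=Y_1^e-\mu Y_0^e$ with $\mu$ generic. Suppose $F$ has degree $se<r^g$ and $\tilde\ell(y)$ divides $F(y)$. By the lemma, each of the $e$ distinct linear factors of $\tilde\ell$ divides $F$. Thus~\eqref{eq:subst} is injective here, and hence generically. Consequently, for generic weights,
\begin{equation}\label{eq:transfer}
\gamma_k(t)\ge\gamma_{\tilde U}(t)\qquad(t<r).
\end{equation}

\emph{The layers after $j$.} Put $m_0=n$, and $m_i=\lceil(N+1)/(g-i)\rceil$ for $1\le i\le g-1$. Then
\[
n<m_1\le\cdots\le m_{g-1}=N+1.
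\]
Since $j$ is the largest minimizer in~\eqref{eq:N}, we have $m_i+1\le d_{j+i}$. Let $V_0=\tilde R_1$, and let $V_i$ be spanned by the $r$-th powers of $m_i+1$ generic elements of $V_{i-1}$. Setting the unused weights to zero shows that $V=V_{g-1}$ is a specialization of $\tilde U$. So $\gamma_{\tilde U}(t)\ge\gamma_V(t)$.

By induction, each $V_i$ has no base point and maps $\PP^n$ birationally onto its image. Indeed, $n+1$ generic elements $\ell_0,\ldots,\ell_n$ of $V_{i-1}$ have no common zero. The ratios $(\ell_\nu/\ell_0)^r$ therefore generate a subfield of finite index in $\CC(\PP^n)$. Since $m_i>n$, one more generic element $\ell$ is available. The ratios of elements of $V_{i-1}$ generate $\CC(\PP^n)$, so $(\ell/\ell_0)^r$ generates the extension, by~\eqref{eq:prim}.

Now put $z=\lceil r^{1-1/N}\rceil\le r$ and $T_i=(N+4)^ir^{g-1-i}z$. Apply Lemma~\ref{lem:growth} in $\tilde R$ with $t=T_i/(N+4)=T_{i-1}/r$. Since $m_i+3\le N+4$, we get
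\[
\dim V_i^{T_i}\ge\min\left\{\frac{(r^{g-1-i}z)^{m_i}}{(N+1)!},\ \dim V_{i-1}^{T_{i-1}}\right\}\qquad(1\le i\le g-1).
\]
We have $(g-i)m_i\ge N+1$, $m_i\le N+n$ and $(z/r)^N\ge1/r$. Therefore
\[
(r^{g-1-i}z)^{m_i}=r^{(g-i)m_i}(z/r)^{m_i}\ge r^{N+1}(z/r)^{N+n}\ge r^N(z/r)^n=(ez)^n .
\]
Also $\dim V_0^{T_0}=\binom{ez+n}{n}\ge(ez)^n/(N+1)!$. With $T=T_{g-1}=(N+4)^{g-1}z$, we conclude that
\[
\dim V^T\ge\frac{(ez)^n}{(N+1)!}\ge\delta(eT)^n,\qquad\text{where }\delta=\frac1{(N+1)!\,(N+4)^N}.
\]
Lemma~\ref{lem:sat} now applies. Since $n,g\le N$, it gives $s_0\le C_1r^{1-1/N}$ with $C_1$ depending only on $N$. Together with~\eqref{eq:transfer}, its conclusion is the stated bound.
\end{proof}

\explicit*
\begin{proof}
By Proposition~\ref{prop:hilb}(i), the hypothesis of Proposition~\ref{prop:layer} holds for every $k$. So $\bm d$ is non-defective in degree $r$. The assumed inequalities remain true when $r$ increases.
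\end{proof}

\mainthm*
\begin{proof}
The first assertion is Proposition~\ref{prop:nec}.

(a) Fix $k$, and take $j$ and $s_0$ from Proposition~\ref{prop:hilb}(ii). Put $t=r-1-c_j$. Since $c_j\le N_k+1$ and $N_k\le N$, there is $C_2\ge1$ depending only on $N$ such that
\[
t-s_0\ge r-C_2r^{1-1/N}.
\]
Suppose the right side is at least $r_0$. Then $r^{k-j-1}(t-s_0)\ge r_0^{k-j}$, and so
\[
d_{k+1}\gamma_k(t)\ge d_{k+1}\binom{r_0^{k-j}+d_j-1}{d_j-1}\ge P_{j,k}>Q_{j,k}.
\]
This holds for every $k$, so Proposition~\ref{prop:layer} gives non-defectivity.

It remains to check that $r-C_2r^{1-1/N}\ge r_0$. Let $K=(2C_2)^N\ge2$ and $C=C_2K$. If $r\ge Kr_0$, then $r-C_2r^{1-1/N}\ge r/2\ge r_0$. If $r<Kr_0$, then $C_2r^{1-1/N}\le Cr_0^{1-1/N}$, and condition (a) gives the inequality.

(b) Let $\lambda=\lceil\log_2P(\bm d)\rceil$. We verify the hypothesis of Theorem~\ref{thm:explicit} for each $k$. If $N_k>\lambda$, take $j=0$. Since $r-1\ge\lambda$,
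\[
\binom{r-1+N_k}{N_k}\ge\binom{2\lambda}{\lambda}\ge2^\lambda\ge P(\bm d)>Q_{0,k}.
\]
If $N_k\le\lambda$, take $j$ attaining the minimum in~\eqref{eq:N}. Then $c_j\le\lambda+1$, so $t=r-1-c_j\ge N_kr_0$. Therefore
\[
\binom{t+N_k}{N_k}\ge(1+r_0)^{N_k}\ge(1+r_0^{k-j})^{d_j-1}\ge\binom{r_0^{k-j}+d_j-1}{d_j-1}>\frac{Q_{j,k}}{d_{k+1}}.
\]

For the last assertion, note that $P_{0,k}\ge d_kd_{k+1}$. So~\eqref{eq:count} gives $d_k\le\binom{r_0^k+d_0-1}{d_0-1}$ for $1\le k\le h-1$. For fixed $d_0$ and $h$, it follows that $r_0$ tends to infinity with the largest hidden width, while $N$ stays bounded. Part (a) then gives $r_*/r_0\to1$.
\end{proof}

\end{document}
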